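# Convex Methods for Learning Hierarchies of Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical topic model writes each document as a mixture of topics that are arranged in a tree. Such models are usually fitted by Bayesian inference or by tree-structured dictionary learning, and neither is known to find the topics or the tree in polynomial time. We give an algorithm that does. It applies when the topics are linearly independent and the proportions of the active topics follow a Dirichlet-tree law. The set of active topics may have any distribution. This covers finite versions of hierarchical latent Dirichlet allocation and of the nested hierarchical Dirichlet process, as well as codes supported on arbitrary rooted subtrees. No anchor words are needed, the number of topics and the tree are not given, and documents of 22 words suffice at every depth. The method identifies the topics as the common zeros of the quartic vector fields along which the law of the data can be integrated by parts. For documents that use a single path, we also show that four words determine the tree without any parametric assumption on the proportions.

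## 1. Introduction

A topic model describes each document of a corpus as a mixture of a few distributions over words (Blei et al., 2003a). Estimating these distributions is a form of dictionary learning: the topics are the atoms, and their proportions in a document form its code.

Topics are often related by specialization, which suggests placing them on a tree. In hierarchical latent Dirichlet allocation (hLDA), a document uses the topics on one path from the root (Blei et al., 2003b, 2010). In the nested hierarchical Dirichlet process, it spreads its mass over the whole tree (Paisley et al., 2015).

Jenatton, Mairal, Obozinski and Bach (2011) obtained similar hierarchies through structured sparsity. They used a norm that favors codes supported on rooted subtrees, computed its proximal operator exactly, and observed that the learned atoms arrange themselves along the tree. Their coding step is convex. The estimation of the dictionary is not, and they note that their framework leaves its size and the shape of the tree to be chosen by other means.

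This leaves a basic question: if a hierarchy is present in the data, can it be found efficiently? The two main approaches to provable topic modeling do not answer it. One requires every topic to have an *anchor word* that no other topic uses. The other exploits the fact that Dirichlet proportions are normalized independent variables. In a hierarchy, a topic may share all its vocabulary with its parent, and it never occurs without that parent.

Our approach is based on integration by parts. Let $x$ be the word distribution of a random document. We look for polynomial vector fields $V$ and polynomials $\rho$ such that

$$\mathbb E\big[V(x)^\top\nabla f(x)+\rho(x)f(x)\big]=0 \tag{1}$$

for all polynomials $f$ of bounded degree. This is a linear system in $(V,\rho)$ whose coefficients can be estimated by counting words. We show that its quartic solutions $V$ all vanish at the topics, and that they have no other common zero.

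The paper makes three contributions.

- We recover the topics in polynomial time, from documents of constant length, for a class of models in which the support of the code has an arbitrary unknown distribution. The algorithm uses one singular value decomposition and a sequence of semidefinite programs.
- We recover the number of topics and the tree exactly, whether the hierarchy is expressed by the supports or by the correlations between proportions.
- For single paths, we give a spectral method that needs four words per document. It finds the tree for any nondegenerate law of the proportions, and it estimates the topics of hLDA at the parametric rate.

To our knowledge, these are the first polynomial-time guarantees for hLDA, or for topic models with arbitrary support distributions, that ask only for linear independence of the topics.

### 1.1 Notation

For $\alpha\in\mathbb R^p$ and $g\subseteq\{1,\dots,p\}$, the vector $\alpha_{|g}$ agrees with $\alpha$ on $g$ and is zero elsewhere, and $\alpha(g)=\sum_{j\in g}\alpha_j$. The canonical basis is $(e_j)$, and $\Delta_S$ is the simplex with vertices $e_j$, $j\in S$. The pseudo-inverse of $D$ is $D^+$. In a rooted tree, $\mathrm{anc}(j)$ and $\mathrm{desc}(j)$ are the ancestors and descendants of $j$, and both contain $j$.

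We write $\mathcal P_r$ for the polynomials of degree at most $r$ on $\mathbb R^m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the Euclidean norm of the coefficients of a polynomial.

One parameter $\Lambda\ge2$ will bound the size and the conditioning of the problem. **We write $u\lesssim v$ when $u\le\Lambda^Cv$ for an absolute constant $C$.** All our polynomials have bounded degree and at most $\Lambda$ variables. Taking products and derivatives, evaluating on a simplex, and substituting $D$ or $D^+$ therefore increase norms by at most such a factor.

Section 2 states the problem and the main theorem. Section 3 recovers the topics, Section 4 recovers the tree, and Section 5 discusses the limits of the results.

## 2. Problem Statement and Related Work

The topics $d^1,\dots,d^p$ are linearly independent probability vectors on a vocabulary of $m$ words. They form the columns of $D\in\mathbb R^{m\times p}$. A document is generated by drawing a code $\alpha$ in the simplex, setting $x=D\alpha$, and drawing words independently from $x$. Documents are independent of each other.

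The first $r$ words of a document equal $(w_1,\dots,w_r)$ with probability $\mathbb E[x_{w_1}\cdots x_{w_r}]$. Documents of length $r$ thus give access to the moments of $x$ up to order $r$.

### 2.1 Hierarchical Codes

Let $\mathcal G$ be a tree-structured set of groups in the sense of Jenatton et al. (2011), so that any two groups are disjoint or nested. We assume that $\mathcal G$ contains the full set $\{1,\dots,p\}$ and all singletons. The *children* of a group are its maximal proper subgroups, and distinct children of one group are *siblings*.

**Definition 1 (Sparse Dirichlet-tree code).** *Fix a number $a_g>0$ for each group. Draw a nonempty set $S\subseteq\{1,\dots,p\}$ from an arbitrary distribution, and call a group active if it meets $S$. Give mass one to the full set. Each active group that is not a singleton divides its mass among its active children $h$ in Dirichlet proportions with parameters $a_h$. These divisions are independent given $S$. The code $\alpha$ lists the masses of the singletons.*

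When $S$ is the full set, this is the Dirichlet-tree law of Dennis (1991). The table shows other special cases. Nonparametric models are truncated to finitely many topics, with their corpus-level variables held fixed.

| Model | Additional groups | Support $S$ |
|---|---|---|
| LDA (Blei et al., 2003a) | none | all topics |
| Focused topic model (Williamson et al., 2010) | none | random subset |
| hLDA (Blei et al., 2003b) | none | random path |
| Stick-breaking hLDA (Blei et al., 2010) | $\mathrm{desc}(j)$ | random path |
| Nested hierarchical Dirichlet process (Paisley et al., 2015) | $\mathrm{desc}(j)$ and $\mathrm{desc}(j)\setminus\{j\}$ | all topics |
| Sparsity patterns of Jenatton et al. (2011) | any choice above | random rooted subtree |

We assume that a number $\Lambda$ is known such that, for all $g$ and $j$,

$$m,\ \|D^+\|,\ a_g,\ \frac1{a_g},\ \frac1{\mathbb P(j\in S)}\ \le\ \Lambda,\qquad \mathbb E[\alpha_j\mid S]\ge\frac1\Lambda\quad\text{whenever } j\in S. \tag{2}$$

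Nothing else about the model is given to the algorithm.

**Theorem 2 (Learning a hierarchy of topics).** *There are an absolute constant $C$ and a randomized algorithm with the following properties. Suppose that $\alpha$ follows Definition 1 and that (2) holds. Given $\Lambda$, an accuracy $\epsilon\in(0,1)$, and $n=\lceil(\Lambda/\epsilon)^C\rceil$ documents of 22 words, the algorithm runs in time polynomial in $n$. With probability at least $0.9$:*

*(a) It returns $p$ and all the topics, each within $\epsilon$ in $\ell_1$-norm, up to relabeling.*

*(b) Suppose that $S$ is always a rooted subtree of a tree $\mathcal T$, and that $\mathbb P(j\in S,\ i\notin S)\ge1/\Lambda$ whenever $i\notin\mathrm{anc}(j)$. Suppose also that, for each $i$, the smallest group strictly containing $\{i\}$ contains $\mathrm{desc}(i)$. Then it returns $\mathcal T$.*

*(c) Suppose that $S$ is always the full set, and that $|a_g-\sum_{h\text{ child of }g}a_h|\ge1/\Lambda$ for every group other than the full set and the singletons. Then it returns $\mathcal G$.*

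The condition on the groups in (b) holds for every row of the table. The margin in (b) says that the only topics implied by $j$ are its ancestors. Some margin is also needed in (c): a group with $a_g=\sum_ha_h$ can be deleted without changing the law of $\alpha$.

### 2.2 Nonconvex and Bayesian Approaches

Jenatton et al. (2011) alternate between the codes and the dictionary on a prescribed tree. The Bayesian models in the table are fitted by Gibbs sampling or variational inference. Wang et al. (2014) build a hierarchy by applying the tensor decomposition for LDA recursively, in a model without sparse supports.

The closest theoretical work is that of Chakraborty, Lei and Nguyen (2024). For path models with Dirichlet proportions, they prove identifiability and posterior contraction under geometric conditions on the topics. Their results are statistical and do not bound the running time.

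### 2.3 Approaches with Computational Guarantees

Anandkumar et al. (2012) learn LDA with linearly independent topics from three words per document. Arabshahi and Anandkumar (2017) extend this to other normalized vectors of independent variables.

General dependence between the proportions has been handled by restricting the topics, through anchor words (Arora et al., 2012) or sparsity and expansion conditions (Anandkumar et al., 2013). Huang et al. (2016) obtain identifiability for sufficiently scattered topics.

Guarantees for dictionary learning, such as those of Spielman et al. (2012) and Barak et al. (2015), assume symmetric coefficients and weakly dependent supports. Awasthi and Vijayaraghavan (2018) allow most supports to be arbitrary. Their algorithm uses random signs, a restricted isometry property, and a fraction of random supports.

Several of our tools have precedents. Identities such as (1) are called Stein identities; see Diaconis and Zabell (1991) for their relation to orthogonal polynomials. Lasserre and Putinar (2015) use integration by parts to recover the boundary of a domain from its moments. Polynomial fields tangent to a hypersurface are the logarithmic fields of Saito (1980). We also use the moment relaxation of Lasserre (2001), and a vertex search similar to that of Nascimento and Bioucas-Dias (2005).

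The main new step is Proposition 6. It extracts boundary information from a bounded number of moment orders, although the law may mix exponentially many faces of the simplex.

## 3. Recovering the Topics

This section proves Theorem 2(a). The proofs of Lemmas 4, 5 and 8 are in Appendix A. We regard the coordinates of $\alpha=D^+x$ as linear forms on $\mathbb R^m$.

### 3.1 Stein Pairs

For a pair $\pi=(V,\rho)\in\mathcal P_4^m\times\mathcal P_3$, define

$$A_\pi f=V^\top\nabla f+\rho f,\qquad \mathrm{def}(\pi)=\max\big\{|\mathbb E A_\pi f(x)|:\ f\in\mathcal P_{19},\ \|f\|\le1\big\}.$$

We call $\pi$ a *Stein pair* if its defect $\mathrm{def}(\pi)$ is zero. In monomial bases, $\mathrm{def}(\pi)=\|M\pi\|$, where the entries of the matrix $M$ are bounded multiples of moments of order at most 22. We write $v=D^+V$, so that $V^\top\nabla\alpha_i=v_i$.

Our computations involve one pair of siblings $g,g'$ at a time. Put

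$$X=\alpha(g),\qquad Y=\alpha(g'),\qquad R=X+Y,\qquad a=a_g,\qquad b=a_{g'}.$$

When both groups are active, let $\beta=X/R$, $\xi=\alpha_{|g}/X$ and $\xi'=\alpha_{|g'}/Y$. Then

$$\alpha=\alpha_{|(g\cup g')^c}+\beta R\,\xi+(1-\beta)R\,\xi'. \tag{3}$$

Let $\mathcal F$ be generated by $S$, $R$, $\xi$, $\xi'$ and $\alpha_{|(g\cup g')^c}$. A Dirichlet vector is a normalized vector of independent gamma variables, and the ratio of two such variables is independent of their sum. Hence, on the event that both groups are active, $\beta$ has law $\mathrm{Beta}(a,b)$ given $\mathcal F$. This law does not depend on $S$, which is why the distribution of $S$ can be arbitrary.

**Lemma 3 (Explicit Stein pairs).** *Let $g,g'$ be siblings, let $j\in g'$, and put $U=Y\alpha_{|g}-X\alpha_{|g'}$. Then*

$$V=X\alpha_j\,DU,\qquad \rho=X\alpha_j\big((a+1)Y-(b+1)X\big)$$

*form a Stein pair of norm $\lesssim1$, and $v_j=-(X\alpha_j)^2$.*

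**Proof.** For any polynomial $\phi$, integrating the derivative of $\beta^a(1-\beta)^b\phi(\beta)$ over $[0,1]$ gives

$$\mathbb E\big[\beta(1-\beta)\phi'(\beta)+(a(1-\beta)-b\beta)\phi(\beta)\big]=0.$$

By (3), $U=R\beta(1-\beta)\,\partial\alpha/\partial\beta$. When both groups are active, every polynomial $F$ therefore satisfies

$$\mathbb E\big[(DU)^\top\nabla F+(aY-bX)F\ \big|\ \mathcal F\big]=0. \tag{4}$$

The derivatives of $X$ and $\alpha_j$ along $DU$ are $XY$ and $-X\alpha_j$. Taking $F=X\alpha_jf$ in (4) gives $\mathbb E[A_\pi f\mid\mathcal F]=0$. If either group is inactive, then $X\alpha_j=0$ and $A_\pi f=0$. The formula for $v_j$ follows from $U_j=-X\alpha_j$. ∎

### 3.2 Vanishing at the Topics

We now show that every approximate Stein pair nearly vanishes at the topics. The first ingredient controls a polynomial at a vertex of the simplex, even though documents near that vertex may be exponentially rare. The bound does not depend on the depth of $\mathcal G$.

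**Lemma 4 (Comparison of norms).** *Let $\alpha$ have a Dirichlet-tree law on a fixed set $S$, with parameters in $[1/\Lambda,2\Lambda]$ and $\mathbb E\alpha_k\ge1/\Lambda$ for all $k\in S$. Every polynomial $\phi$ of degree at most 11 satisfies $\max_{\Delta_S}\phi^2\lesssim\mathbb E\phi(\alpha)^2$.*

The second ingredient is a pair of test functions that see only the endpoint $\beta=0$. Let $\alpha^\circ$ be the point (3) at $\beta=0$, where the mass of $g$ has been moved to $g'$. Write $\phi^\circ=\phi(D\alpha^\circ)$.

**Lemma 5 (Boundary test functions).** *Let $g,g'$ be siblings. There are forms $Q_0,Q_1$ in $(X,Y)$, of degrees 12 and 11 and of norm $\lesssim1$, and numbers satisfying $|\kappa_0|,|\kappa_1|\gtrsim1$ and $|\kappa_2|\lesssim1$, with the following properties. First, $Q_0=\kappa_0Y^{12}$ when $X=0$. Second, let $\pi$ be any pair, and let $G$ be a polynomial divisible by $\ell^2$, where $\ell$ is a linear combination of the $\alpha_k$, $k\in g'$. On the event that both groups are active,*

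$$\mathbb E[A_\pi(Q_0G)\mid\mathcal F]=\kappa_1\big(Y^{11}G\,v(g)\big)^\circ\qquad\text{if }\deg G\le7, \tag{5}$$

$$\mathbb E[A_\pi(Q_1\alpha_iG)\mid\mathcal F]=\kappa_1\big(Y^{11}Gv_i\big)^\circ+\kappa_2\,\xi_i\big(Y^{11}G\,v(g)\big)^\circ\qquad\text{if }\deg G\le6,\ i\in g. \tag{6}$$

**Proposition 6 (Stein fields vanish at the topics).** *If $\|\pi\|\le1$ and $\mathrm{def}(\pi)\le\tau$, then $\|V(d^j)\|\lesssim\tau^{1/4}$ for every $j$.*

**Proof.** We may assume $0<\sqrt\tau\le1/(2\Lambda)$, since the claim is trivial for larger $\tau$. The test functions below are built from $V$ itself. Each has degree at most 19 and norm $\lesssim1$, so it satisfies $|\mathbb EA_\pi f|\lesssim\tau$.

*Normal directions.* Let $\nu$ be an affine function of norm $\lesssim1$ that vanishes at all the topics. Put $h=V^\top\nabla\nu$ and $f=\nu h$. Then $A_\pi f=h^2$ almost surely, so $\mathbb Eh^2\lesssim\tau$. Applying Lemma 4 on each support that contains $j$ gives $h(d^j)^2\lesssim\tau$.

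Take $\nu=u^\top x$ with $u$ a unit vector orthogonal to the range of $D$, and then $\nu=\sum_k\alpha_k-1$. This bounds the component of $V(d^j)$ orthogonal to that range, as well as $\sum_kv_k(d^j)$. It remains to bound $v_i(d^j)$ for $i\ne j$.

Let $g\ni i$ and $g'\ni j$ be the children of the smallest group containing $i$ and $j$. Split the event $\{j\in S\}$ into $\mathcal E_0$, where $g$ is inactive, and $\mathcal E_1$, where $g$ is active. The remaining test functions are divisible by $\alpha_j^2$, so $A_\pi f=0$ when $j\notin S$.

*Case 1: $\mathbb P(\mathcal E_0)\ge\sqrt\tau$.* Take $f=Q_0G$ with $G=\alpha_j^2\alpha_iv_i$. Since $G^\circ=0$, the event $\mathcal E_1$ contributes nothing by (5). On $\mathcal E_0$ we have $\alpha_i=X=0$, so $A_\pi f=\kappa_0(Y^6\alpha_jv_i)^2$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E_0}(Y^6\alpha_jv_i)^2\big]\lesssim\tau .$$

At $d^j$ we have $Y=\alpha_j=1$. Lemma 4 therefore gives $\mathbb P(\mathcal E_0)\,v_i(d^j)^2\lesssim\tau$, and so $v_i(d^j)^2\lesssim\sqrt\tau$.

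*Case 2: $\mathbb P(\mathcal E_0)<\sqrt\tau$.* Now $\mathbb P(\mathcal E_1)\ge1/(2\Lambda)$, and $\mathcal E_0$ contributes $\lesssim\sqrt\tau$ to each test. Define a seminorm by

$$N(\phi)^2=\mathbb E\big[\mathbf 1_{\mathcal E_1}(Y^{11}\alpha_j^2\phi^2)^\circ\big].$$

Identity (5) with $G=\alpha_j^2v(g)$ gives $N(v(g))^2\lesssim\sqrt\tau$. Next use (6) with $G=\alpha_j^2v_i$. Since $0\le\xi_i\le1$, the Cauchy–Schwarz inequality yields

$$N(v_i)^2\lesssim N(v_i)\,N(v(g))+\sqrt\tau .$$

It follows that $N(v_i)^2\lesssim\sqrt\tau$.

Given $S$, the point $\alpha^\circ$ has a Dirichlet-tree law on $S\setminus g$, in which $g'$ has parameter $a+b$. Its coordinates on $S\setminus g$ are at least those of $\alpha$, so Lemma 4 applies to it. Using the polynomial $Y^6\alpha_jv_i$ and the inequality $Y^{12}\le Y^{11}$, we obtain $\mathbb P(\mathcal E_1)\,v_i(d^j)^2\lesssim N(v_i)^2$. Again $v_i(d^j)^2\lesssim\sqrt\tau$. ∎

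### 3.3 A Semidefinite Description of the Topic Simplex

Let $\hat M$ be obtained from $M$ by replacing moments with empirical word frequencies. The expected squared Frobenius norm of $\hat M-M$ is $\lesssim1/n$. With probability $0.99$ we thus have $\|\hat M-M\|\le\eta$, for a known number $\eta\lesssim n^{-1/2}$. We take $n$ large enough that $\eta\le1$.

Let $\mathcal N$ be spanned by the right singular vectors of $\hat M$ with singular values at most $\sqrt\eta$. No spectral gap is needed for the following two facts.

1. Every unit vector of $\mathcal N$ has defect at most $2\sqrt\eta$.
2. Every Stein pair $\pi$ lies within $\sqrt\eta\,\|\pi\|$ of $\mathcal N$, because $\|\hat M\pi\|\le\eta\|\pi\|$.

By the first fact and Proposition 6, we can set $\zeta=\Lambda^{C_1}\eta^{1/8}$, with $C_1$ absolute, so that $\|V(d^j)\|\le\zeta/2$ for all $j$ and all unit pairs in $\mathcal N$. Consider the linear functionals $L$ on $\mathcal P_4$ that satisfy

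$$\begin{aligned}&L(1)=1,\qquad L(h^2)\ge0\ \text{ for all }h\in\mathcal P_2,\qquad |L(\mu)|\le2\ \text{ for all monomials }\mu,\\&\|L(V)\|\le\zeta\ \text{ for all }(V,\rho)\text{ in an orthonormal basis of }\mathcal N,\end{aligned} \tag{7}$$

where $L$ acts on vectors coordinatewise. These are semidefinite constraints of polynomial size. Let $\mathcal K\subset\mathbb R^m$ be the set of vectors $L(x)$ for feasible $L$.

**Proposition 7 (Tightness of the relaxation).** *The set $\mathcal K$ contains every topic. Each of its points lies within distance $\lesssim\sqrt\zeta$ of the convex hull of the topics.*

**Proof.** Evaluation at $d^j$ is feasible by the choice of $\zeta$.

Conversely, let $L$ be feasible. By the second fact above, $\|L(V)\|\lesssim\zeta\|\pi\|$ for every Stein pair. Lemma 3 then gives

$$L\big((\alpha(g)\alpha_j)^2\big)\lesssim\zeta$$

whenever $g$ is a sibling of a group containing $j$. If $\nu$ is affine and vanishes at all the topics, then $(\nu^2e_1,0)$ is also a Stein pair. Hence $L(\nu^2)\lesssim\zeta$ when $\|\nu\|\lesssim1$.

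The siblings of the groups containing $j$ partition $\{1,\dots,p\}\setminus\{j\}$. Summing over these siblings $g$, we have the polynomial identity

$$\alpha_j=\alpha_j^2+\sum_g\alpha(g)\alpha_j+\Big(1-\sum_k\alpha_k\Big)\alpha_j .$$

Since $L$ is nonnegative on squares, $L(hh')^2\le L(h^2)L(h'^2)$ for $h,h'\in\mathcal P_2$. The first term on the right has nonnegative value under $L$, and each other term has absolute value $\lesssim\sqrt\zeta$. Thus the negative part of $L(\alpha_j)$ is $\lesssim\sqrt\zeta$.

The same inequality shows that $|\sum_kL(\alpha_k)-1|$ and the distance from $L(x)$ to the range of $D$ are $\lesssim\sqrt\zeta$. The claim follows. ∎

### 3.4 Algorithm and Complexity

It remains to find the vertices of an approximate simplex. Set $\gamma=1/(1000\Lambda m^3)$.

> **Algorithm 1: Recovery of the topics**
>
> 1. Compute $\hat M$ and an orthonormal basis of $\mathcal N$.
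> 2. Let $\Pi$ project onto the orthogonal complement of the vectors recorded so far. Draw a standard Gaussian vector $z\in\mathbb R^m$.
> 3. Maximize $|z^\top\Pi u|$ over $u\in\mathcal K$ by solving two semidefinite programs.
> 4. If the value is at most $\gamma/2$, stop. Otherwise record the maximizer and return to step 2.

**Lemma 8 (Extraction of the vertices).** *Suppose that $\mathcal K$ lies within distance $\delta$ of the convex hull of the topics. Suppose also that step 3 returns a point of $\mathcal K$ whose value is at least that of the best topic minus $\delta$. Put $\delta'=125m\delta/\gamma$, and assume $\delta'\le\gamma/(120m)$. With probability at least $0.99$, Algorithm 1 records exactly $p$ vectors, one within distance $\delta'$ of each topic.*

To implement step 3, mix evaluation at $d^j$ with a weight $\zeta\Lambda^{-C}$ of integration against the uniform law on $[-1,1]^m$. For a large enough absolute $C$, this functional satisfies all the inequalities in (7) with slack $\gtrsim\zeta$. The feasible set is bounded and therefore contains a ball of radius $\gtrsim\zeta$ near each topic. The ellipsoid method (Grötschel et al., 1988) then meets the requirement of Lemma 8 in polynomial time.

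Proposition 7 allows $\delta\lesssim n^{-1/32}$. Choosing $n=\lceil(\Lambda/\epsilon)^C\rceil$ proves Theorem 2(a).

## 4. Recovering the Tree

We run Algorithm 1 with accuracy at most $\Lambda^{-C}$, which costs only a polynomial factor. Applying the pseudo-inverse of the estimated dictionary gives the moments of $\alpha$ up to order 22, to any prescribed inverse-polynomial accuracy. In Sections 4.1 and 4.2 we can therefore take $D=I$.

### 4.1 Hierarchies of Supports

A short document does not reveal whether a topic is absent or merely has a small proportion. Stein pairs distinguish the two. For $i\ne j$, consider the convex problem

$$t_{ij}=\min\big\{\mathrm{def}(\pi):\ V\text{ is divisible by }\alpha_i,\ \ \rho(e_j)=1,\ \ \|\pi\|\le5\Lambda^2\big\}.$$

**Proof of Theorem 2(b).** We show that $t_{ij}=0$ if $i\in\mathrm{anc}(j)$, and that $t_{ij}\gtrsim1$ otherwise. Thresholding the estimated values then gives the ancestor relation.

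Suppose first that $i\in\mathrm{anc}(j)$. By assumption, $g=\{i\}$ has a sibling $g'$ containing $j$. Both groups are active whenever $\alpha_j\ne0$. Identity (4) with $F=\alpha_jf$ shows that

$$V=\alpha_jU,\qquad\rho=\alpha_j\big(aY-(b+1)X\big)$$

form a Stein pair. Here $U=\alpha_i(Ye_i-\alpha_{|g'})$ is divisible by $\alpha_i$, and $\rho(e_j)=a$. Dividing by $a$ gives a feasible pair with defect zero.

Suppose now that $i\notin\mathrm{anc}(j)$, and let $\pi$ be feasible. On the event $\{j\in S,\ i\notin S\}$, the largest inactive group containing $i$ has an active sibling. There are at most $4p^2$ pairs of groups. Hence there are siblings $g\ni i$ and $g'$ such that the event

$$\mathcal E=\{j\in S,\ g\text{ inactive},\ g'\text{ active}\}$$

has probability $\gtrsim1$. Test $\pi$ against $f=Q_0Y^2\rho$.

- If $g'$ is inactive, then $A_\pi f=0$.
- If both groups are active, the conditional mean of $A_\pi f$ is zero by (5), because $V^\circ=0$.
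- If $g$ is inactive, then $V=0$ and $A_\pi f=\kappa_0(Y^7\rho)^2$.

Thus $\mathbb E[\mathbf 1_{\mathcal E}(Y^7\rho)^2]\lesssim\mathrm{def}(\pi)$.

Given a support in $\mathcal E$, choose $k\in S\cap g'$ and consider the point $(1-s)e_j+se_k$. There $Y\ge s$. Since $\rho(e_j)=1$ and $\|\rho\|\le5\Lambda^2$, we also have $\rho\ge1/2$ there for some $s\gtrsim1$. Lemma 4 gives $\mathbb E[(Y^7\rho)^2\mid S]\gtrsim1$, and so $\mathrm{def}(\pi)\gtrsim1$. ∎

### 4.2 Hierarchies of Proportions

When all topics are active, the normalized second moments label the tree of groups. This is the setting of Böcker and Dress (1998). We give a direct argument that tolerates errors.

**Proof of Theorem 2(c).** Let $s_g$ be the sum of the parameters of the children of $g$. If $g$ is the smallest group containing $i\ne j$, the second moments of the Dirichlet law give

$$C_{ij}:=\frac{\mathbb E\alpha_i\alpha_j}{\mathbb E\alpha_i\,\mathbb E\alpha_j}=c_g,\qquad\text{where}\quad c_g=\frac{\mathbb E\alpha(g)^2}{(\mathbb E\alpha(g))^2}\cdot\frac{s_g}{s_g+1}.$$

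For a non-singleton child $h$ of $g$, they also give $c_h/c_g=(1+1/a_h)/(1+1/s_h)$. Hence $|c_h-c_g|\ge\theta$ for a known $\theta\gtrsim1$. Estimate every $C_{ij}$ within $\theta/8$.

Start from the set $\{i,j\}$. Repeatedly add an index $k$ whose estimated values against two current members differ by more than $\theta/2$. Call the resulting set $\mathrm{cl}(i,j)$. We claim that it equals $h\cup h'$, where $h\ni i$ and $h'\ni j$ are children of $g$.

No index $k$ outside $h\cup h'$ is ever added, since $l\mapsto C_{kl}$ is constant on that set. If $h$ is not a singleton, each index $k$ in a child of $h$ not containing $i$ is added, since $C_{ki}=c_h$ and $C_{kj}=c_g$. Such an index then causes the rest of $h$ to be added in the same way. The same holds for $h'$, which proves the claim.

An index $k\ne i$ therefore lies outside $g$ exactly when $\mathrm{cl}(i,k)$ strictly contains $\mathrm{cl}(i,j)$. This identifies every group. ∎

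### 4.3 Single Paths and Four Words

When each document uses one path, the sparsity pattern alone determines the tree. Call two nodes *comparable* if one is an ancestor of the other.

**Theorem 9 (Paths with arbitrary proportions).** *Let every internal node of $\mathcal T$ have at least two children, and let $m,\|D^+\|\le\Lambda$. Let $\alpha$ have any law on the simplex such that its support is always contained in a path from the root. Assume that the Gram matrix in $L^2$ of the products $\alpha_i\alpha_j$, $i\in\mathrm{anc}(j)$, has no eigenvalue below $1/\Lambda$.*

*From $\Lambda^C/\epsilon^2$ documents of four words, a polynomial-time algorithm returns $\mathcal T$ with probability at least $0.9$. It also returns, within $\epsilon$, the orthogonal projector onto each space $\mathrm{span}\{d^i:i\in\mathrm{anc}(j)\}$.*

Three words do not determine these spaces (Appendix B). The proof uses vanishing polynomials, as in Vidal et al. (2005), and finds their symmetries by linear algebra, in the spirit of Kayal (2012).

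**Proof.** We first describe the procedure with exact moments.

*Whitening.* For $c\in\mathbb R^p$ we have $c^\top\alpha=(c^\top\alpha)\sum_k\alpha_k$, and the coefficient of $\alpha_j^2$ in this product is $c_j$. Hence $\mathbb E\alpha\alpha^\top\succeq I/\Lambda$. The matrix $\mathbb Exx^\top$ has rank $p$, and its nonzero eigenvalues are $\gtrsim1$. We can thus compute $W\in\mathbb R^{p\times m}$ such that $Wx$ has second moment $I$.

For the analysis, let $y_j$ be the normalized residual of $\alpha_j$ after projection in $L^2$ onto the coordinates of its strict descendants. If $i$ and $j$ are incomparable, then $y_iy_j=0$ almost surely. If they are comparable and distinct, then $\mathbb Ey_iy_j=0$ by construction.

It follows that $Wx=Oy$ for an orthogonal matrix $O$. Moreover $y=B\alpha$, where $\|B\|,\|B^{-1}\|\lesssim1$, and both $B_{jk}$ and $(B^{-1})_{jk}$ vanish unless $k\in\mathrm{desc}(j)$. The next two steps commute with rotations, so we analyze them with $O=I$.

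*Vanishing quadrics.* Let $\mathcal Z$ be the space of symmetric matrices supported on incomparable pairs. The map $K\mapsto B^\top KB$ sends $\mathcal Z$ onto itself. By the assumption on the Gram matrix, the quadratic form $K\mapsto\mathbb E(y^\top Ky)^2$ has kernel $\mathcal Z$, and its other eigenvalues are $\gtrsim1$. Fourth moments therefore give $\mathcal Z$.

*Symmetries.* For a symmetric matrix $H$, put

$$\Phi(H)=\sum_K\mathrm{dist}(HK+KH,\mathcal Z)^2,$$

where $K$ runs over an orthonormal basis of $\mathcal Z$ and distances are in Frobenius norm. The sum does not depend on the basis, and it vanishes when $H$ is diagonal.

For $i\ne k$, some node $j$ is comparable to exactly one of them, say to $k$. If $i$ and $k$ are incomparable, take $j=k$. If $k$ is an ancestor of $i$, take a child of $k$ that is not in $\mathrm{anc}(i)$. With $K=(e_ie_j^\top+e_je_i^\top)/\sqrt2$, the $(k,j)$ entry of $HK+KH$ shows that $\Phi(H)\ge H_{ik}^2/2$.

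The kernel of $\Phi$ thus consists of the diagonal matrices, and its other eigenvalues are $\gtrsim1$. Project a standard Gaussian symmetric matrix onto this kernel. With probability $0.99$ its eigenvalues are separated by $\gtrsim1$. Its eigenvectors give the $y_j$, up to sign, as linear forms in $x$.

*Reading the answer.* The space $\mathcal Z$ now reveals which nodes are comparable. Of two distinct comparable nodes, the ancestor is comparable to strictly more nodes. This gives $\mathcal T$. The vector $\mathbb E[xy_j]$ is column $j$ of $DB^{-1}$, so these vectors span the required spaces along each path.

The procedure consists of a bounded number of stages. Each uses products, well-conditioned inverses or square roots, or spectral projections across a gap $\gtrsim1$. By the perturbation bound of Davis and Kahan (1970), an error $\eta$ in the moments changes the output by $\lesssim\eta$. Since $\eta\lesssim n^{-1/2}$ with probability $0.99$, the theorem follows. ∎

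For hLDA, the topics can be located inside these spaces. Write $Z_k=\alpha(\mathrm{desc}(k))$.

**Corollary 10 (hLDA from four words).** *In Definition 1, assume (2), and let $S$ be a root-to-leaf path in a tree whose internal nodes have at least two children. Suppose that, given $S$, the ratios $Z_k/Z_{\mathrm{parent}(k)}$ along the path are independent beta variables, with parameters in $[1/\Lambda,\Lambda^2]$ that depend only on $k$. Then $\Lambda^C/\epsilon^2$ documents of four words suffice to recover the tree and all topics within $\epsilon$, in polynomial time and with probability at least $0.9$.*

The hypothesis on the ratios holds for stick-breaking hLDA, and for Dirichlet hLDA of fixed depth. The hyperparameters need not be known. The proof is in Appendix A.4.

## 5. Discussion

We have shown that the dictionary, its size and its tree can be learned by convex optimization in a broad class of hierarchical topic models. Only the accuracy of the moments is used. The guarantees therefore persist when an inverse-polynomially small fraction of the documents is corrupted.

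Neither of the two main assumptions of Theorem 2 can simply be removed. Without linear independence, even mixtures of $p$ single-topic documents can require $2p-1$ words (Rabani et al., 2014). Without any restriction on the proportions, no document length identifies the topics (Proposition 11).

The general algorithm is not practical as it stands, since $M$ has on the order of $m^{19}$ rows. We have not optimized the number 22. Our results also say nothing about the convergence of alternating minimization with the tree-structured norm. Open problems include lowering the degree, treating directed acyclic graphs, and allowing more topics than words under a genericity assumption.

## Appendix A. Proofs

Let $J_r^{a,b}$ be the monic polynomial of degree $r$ that is orthogonal to all lower degrees under $\mathrm{Beta}(a,b)$. We use standard facts about these Jacobi polynomials (Szegő, 1975, Chapter 4). Their roots lie in $[0,1]$, so $|J_r^{a,b}|\le1$ on $[0,1]$. With $(a)_r=a(a+1)\cdots(a+r-1)$,

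$$(J_r^{a,b})'=rJ_{r-1}^{a+1,b+1},\qquad|J_r^{a,b}(0)|=\frac{(a)_r}{(r+a+b-1)_r},\qquad\mathbb E\,(J_r^{a,b})^2=\frac{r!\,(a)_r(b)_r}{(a+b)_{2r}\,(r+a+b-1)_r}. \tag{8}$$

The last two quantities are $\gtrsim1$ when $r$ is bounded and $a,b,1/a,1/b\lesssim1$.

### A.1 Proof of Lemma 4

We use a tree version of the usual orthogonal basis on the simplex (see Dunkl and Xu, 2014).

Replace each Dirichlet division by successive divisions in two. This gives a binary tree with leaves $S$ and $|S|-1$ internal nodes. Each internal node $u$ passes a fraction $B_u$ of its mass $W_u$ to its left child. The $B_u$ are independent beta variables, with parameters $a_u,b_u\in[1/\Lambda,2\Lambda^2]$.

Let $k=(k_u)$ be a family of nonnegative integers with sum at most 11. Let $l_u$ and $r_u$ be the sums of $k$ over the left and right subtrees of $u$. Put $J_u=J_{k_u}^{a_u+2l_u,\,b_u+2r_u}$ and

$$\psi_k=\prod_uW_u^{k_u}J_u(B_u)=\prod_uB_u^{l_u}(1-B_u)^{r_u}J_u(B_u).$$

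The first expression shows that $\psi_k$ is a polynomial in $\alpha$ of degree at most 11, and that $|\psi_k|\le1$ on $\Delta_S$.

If $k\ne k'$, consider a deepest node $u$ where they differ. The two families have the same $l_u$ and $r_u$, so the factor of $\psi_k\psi_{k'}$ that depends on $B_u$ has mean zero. Thus the $\psi_k$ are orthogonal. There are $\binom{|S|+10}{11}$ of them, so they form a basis of the polynomial functions of degree at most 11 on $\Delta_S$.

The quantity $\mathbb E\psi_k^2$ equals $\prod_u\mathbb E[B_u^{2l_u}(1-B_u)^{2r_u}]$ times at most 11 squared norms from (8). At most 10 nodes have both $l_u>0$ and $r_u>0$, and each of them contributes a factor $\gtrsim1$. At all other nodes Jensen's inequality applies. Therefore

$$\mathbb E\psi_k^2\gtrsim\prod_u(\mathbb EB_u)^{2l_u}(1-\mathbb EB_u)^{2r_u}=\prod_u(\mathbb EW_u)^{2k_u}\ge\Lambda^{-22}.$$

For $\phi=\sum_kc_k\psi_k$, we conclude that $\max_{\Delta_S}\phi^2\le(\sum_k|c_k|)^2\lesssim\sum_kc_k^2\,\mathbb E\psi_k^2=\mathbb E\phi^2$. ∎

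### A.2 Proof of Lemma 5

Let $J=J_{12}^{a,b}$, and define

$$Q_0=R^{12}J(X/R),\qquad Q_1=R^{11}J'(X/R),$$

$$\kappa_0=J(0),\qquad\kappa_1=\mathbb E[(1-\beta)J'(\beta)],\qquad\kappa_2=\mathbb E[\beta(1-\beta)^2J''(\beta)].$$

For a univariate polynomial $\phi$, we have three rules.

1. If $\deg\phi\le11$, then $\mathbb E[J\phi]=0$.
2. If $\deg\phi\le12$ and $\phi(1)=0$, then $\mathbb E[J'\phi]=\kappa_1\phi(0)$.
3. If $\deg\phi\le11$ and $(1-\beta)^2$ divides $\phi$, then $\mathbb E[\beta J''\phi]=\kappa_2\phi(0)$.

The first is the definition of $J$. For the second, $\phi-\phi(0)(1-\beta)$ equals $\beta(1-\beta)$ times a polynomial of degree at most 10. By (8), $J'$ is orthogonal to such polynomials under $\mathrm{Beta}(a+1,b+1)$. For the third, $\beta\big(\phi-\phi(0)(1-\beta)^2\big)$ equals $\beta^2(1-\beta)^2$ times a polynomial of degree at most 8, and the same argument applies to $J''$.

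By (8), $|\kappa_0|\gtrsim1$ and $|\kappa_2|\le132$. Rule 2 with $\phi=(1-\beta)J'$ gives

$$\kappa_1J'(0)=\mathbb E[(1-\beta)J'^2]\ge\mathbb E[\beta(1-\beta)J'^2]\gtrsim1.$$

Since $|J'(0)|\le12$, we obtain $|\kappa_1|\gtrsim1$.

Now condition on $\mathcal F$. By (3), a polynomial in $x$ becomes a polynomial in $\beta$ of no greater degree. The mass $R=Y^\circ$ is constant, and $\ell$ is a multiple of $1-\beta$. Put $\sigma=v(g)+v(g')$ and $\omega=(1-\beta)v(g)-\beta v(g')$. The derivatives of $R$ and of $X/R$ along $V$ are $\sigma$ and $\omega/R$. Hence

$$A_\pi(Q_0G)=J\cdot\big(R^{12}A_\pi G+12R^{11}\sigma G\big)+J'\cdot R^{11}\omega G .$$

If $\deg G\le7$, the first term has mean zero by rule 1. Rule 2 applies to the second term and gives (5).

Similarly, since $\alpha_i=\beta R\xi_i$,

$$A_\pi(Q_1\alpha_iG)=J'\cdot\big(R^{11}A_\pi(\alpha_iG)+11R^{10}\sigma\alpha_iG\big)+\beta J''\cdot R^{11}\xi_i\,\omega G .$$

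Suppose that $\deg G\le6$. The factor multiplying $J'$ has degree at most 11 and is divisible by $\ell$. Its value at $\beta=0$ is $R^{11}(Gv_i)^\circ$. The factor multiplying $\beta J''$ has degree at most 11 and is divisible by $\ell^2$. Rules 2 and 3 give (6). ∎

### A.3 Proof of Lemma 8

Suppose that the topics indexed by $I$ have been found, each within $\delta'$. Replacing them by their estimates leaves the smallest singular value of $D$ at least $1/(2\Lambda)$. Hence the vectors $\Pi d^j$ and $\Pi(d^i\pm d^j)$, for distinct $i,j\notin I$, have norm at least $1/(2\Lambda)$. Up to sign there are at most $m^2$ of them.

Put $c_j=|z^\top\Pi d^j|$. Except with probability $2\Lambda\gamma m^2=1/(500m)$, the numbers $c_j$ for $j\notin I$ are at least $\gamma$ and differ pairwise by at least $\gamma$. Except with probability $1/(900m)$, we have $\|z\|\le30m$. In that case $c_j\le30m\delta'\le\gamma/4$ for $j\in I$.

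If all topics have been found, the value in step 3 is at most $\gamma/4+30m\delta<\gamma/2$, and the algorithm stops.

Otherwise, let $j$ maximize $c_j$, so that $j\notin I$. The computed value is at least $\gamma-\delta>\gamma/2$. The returned point lies within $\delta$ of a convex combination $\sum_k\lambda_kd^k$, and

$$\sum_k\lambda_kc_k\ge c_j-31m\delta .$$

Every other $c_k$ is at most $c_j-\gamma/2$, so $1-\lambda_j\le62m\delta/\gamma$. The returned point is therefore within $\delta+2(1-\lambda_j)\le\delta'$ of $d^j$. A union bound over at most $m+1$ rounds completes the proof. ∎

### A.4 Proof of Corollary 10

Each coefficient of a quadratic form is bounded by a constant times its maximum absolute value on the simplex. Lemma 4 and (2) therefore give the Gram condition of Theorem 9, with a power of $\Lambda$ in place of $\Lambda$. We thus obtain the tree and the forms $y_l$.

Given $k\in S$, the vector $\alpha_{|\mathrm{desc}(k)}/Z_k$ is independent of $Z_k$. Put $\lambda_k=\mathbb EZ_k/\mathbb EZ_k^2$, so that $1\le\lambda_k\le\Lambda^2$. Then $1-\lambda_kZ_k$ is orthogonal in $L^2$ to every $\alpha_l$ with $l\in\mathrm{desc}(k)$. Consequently

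$$\lambda_kZ_k=\sum_{l\in\mathrm{desc}(k)}\mathbb E[y_l]\,y_l,$$

which is a known linear form in $x$.

It remains to find the scales $\lambda_k$. Let $i$ be the parent of $k$, let $\mathrm{Beta}(b,c)$ be the law of $Z_k/Z_i$ given $k\in S$, and put $s=\lambda_k/\lambda_i$. For $r=1,\dots,4$, we know

$$\mu_r=\frac{\mathbb E(\lambda_kZ_k)^r}{\mathbb E(\lambda_iZ_i)^r}=\mathbb P(k\in S\mid i\in S)\;s^r\,\frac{(b)_r}{(b+c)_r}.$$

The ratios $q_r=\mu_{r+1}/\mu_r$ satisfy $1/(s-q_r)=(b+c+r)/(sc)$, which is affine in $r$. Solving for $s$ gives

$$s=\frac{q_1q_2+q_2q_3-2q_1q_3}{2q_2-q_1-q_3}.$$

The denominator equals $2sc/(b+c+1)_3\gtrsim1$.

Since $\lambda=1$ at the root, each $\lambda_k$ is a product of at most $p$ such ratios. Small relative errors add along this product, so the loss is polynomial. We now know every $Z_k$, and hence every $\alpha_j=Z_j-\sum_{k\text{ child of }j}Z_k$, as a linear form in $x$. Finally, $D=\mathbb E[x\alpha^\top](\mathbb E\alpha\alpha^\top)^{-1}$. An error $\eta$ in the moments produces an error $\lesssim\eta$ in $D$. ∎

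## Appendix B. Counterexamples

**Proposition 11 (Unrestricted proportions).** *Let $D$ have positive entries, and let the law of $\alpha$ dominate a positive multiple of the uniform law on the simplex. Fix a document length $r$. Let $T$ be any matrix close enough to the identity whose columns sum to one. Then the dictionary $DT^{-1}$ generates the same law of documents from a suitable code with the same distribution of supports.*

**Proof.** The map $f\mapsto\mathbb Ef(T\alpha)-\mathbb Ef(\alpha)$ is a linear functional on the polynomial functions of degree at most $r$ on the simplex. It is therefore represented by integration against a polynomial $h$ under the uniform law. This polynomial has mean zero, and it tends to zero as $T\to I$.

For $T$ close to $I$, adding the density $h$ to the law of $\alpha$ gives a probability law. This law has the moments of $T\alpha$ up to order $r$, and it gives the same probability to each support. ∎

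**Proposition 12 (Three words do not suffice for paths).** *There are two models as in Theorem 9 that have different path subspaces and the same law of three-word documents.*

**Proof.** Take a root $0$ with two leaves $1$ and $2$, and an invertible dictionary $D$ with positive entries. Let $\alpha$ be uniform on the union of the edges $[e_0,e_1]$ and $[e_0,e_2]$.

Consider the map $Q\mapsto\mathbb E[Q(\alpha)\alpha]\in\mathbb R^3$ on quadratic forms. The images of $\alpha_1\alpha_0$ and $\alpha_1^2$ span the plane generated by $e_0$ and $e_1$, because the matrix $(\mathbb E\,\alpha_1\alpha_k\alpha_l)_{k,l\in\{0,1\}}$ is positive definite. The same holds for the other edge. The kernel of the map therefore has dimension three. It contains $\alpha_1\alpha_2$, and also a form with a nonzero coefficient on $\alpha_0^2$.

At $\alpha_1\alpha_2$, the derivative of the determinant is a nonzero multiple of that coefficient. By the implicit function theorem, the singular forms in the kernel make up a surface near $\alpha_1\alpha_2$. The kernel thus contains products $\ell_1\ell_2$, not proportional to $\alpha_1\alpha_2$, with real linear forms $\ell_i$ arbitrarily close to $\alpha_i$.

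Define $T\alpha=(\alpha_0+\alpha_1+\alpha_2-\ell_1-\ell_2,\ \ell_1,\ \ell_2)$. On cubic forms, the functional $f\mapsto\mathbb Ef(T\alpha)-\mathbb Ef(\alpha)$ annihilates the multiples of $\alpha_1\alpha_2$. These are exactly the cubic forms that vanish on both edges.

As in the previous proof, a small change of the density on the two edges reproduces the third moments of $T\alpha$. With the dictionary $DT^{-1}$, this code gives the same law of three words. Its path subspaces are the planes $\ell_1=0$ and $\ell_2=0$, which differ from the original pair. ∎
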